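# A Cube-Root Barrier for Thompson Sampling from Posterior Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational forms of Thompson sampling, including those used to fine-tune language models, consult a Gaussian reward model only through the posterior mean and variance of each candidate. Their worst-case regret bound equals that of Thompson sampling. We show that this equality hides a large gap. On $N$ candidates, at any fixed noise level and any horizon $T\ge N^{1/3}$, every such policy has Bayesian regret $\tilde\Omega(N^{1/3})$ on some prior where Thompson sampling has regret $\mathrm{polylog}(NT)$. The gap is exponential in the length of the candidate sequences. For horizons up to a small power of $N$, the bound of Menet et al. is nearly attained, constant included, on priors that remain easy for Thompson sampling.

The exponent $1/3$ is optimal for noiseless evaluations and separated priors, in which variances are zero or one and any two rewards either coincide or have a difference of variance at least one. In that setting, a damped marginal policy has regret $\tilde O(N^{1/3})$ times one plus the Bayes-optimal regret, on every prior. For exact variational Bayesian optimistic sampling, the corresponding factor can be $\Omega(N^{1/2})$.

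## 1 Introduction

Knowing how promising each option is does not reveal where the best option is likely to be. A thousand paraphrases of one idea offer one chance of success, while a thousand different ideas offer many. The two collections can look identical when their members are assessed one at a time.

Bayesian optimization records this distinction in the covariance of the rewards. Thompson sampling (Thompson, 1933) uses the covariance when it draws a joint reward vector and evaluates its maximizer. Most scalable acquisition rules instead score each candidate by its own posterior mean and variance.

Variational Bayesian optimistic sampling (VBOS; O'Donoghue & Lattimore, 2021) is such a rule. Menet et al. (2025b) turn its objective into a fine-tuning loss for language models and call the resulting method ToSFiT. They prove that exact VBOS has regret $O(\sqrt{T\gamma^T\ln N})$ on $N$ candidates, where $\gamma^T$ is the maximal information gain. This is also the standard bound for Thompson sampling, which suggests that little is lost by optimizing against marginals.

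In this work, we ask how much is lost on a given prior, and whether a better objective could recover it. Throughout, $\tilde O$ and $\tilde\Omega$ hide powers of $\ln(NT)$. Our contributions are:

1. For $1\le k<N$, $T\ge N^{1/3}k^{2/3}$ and any fixed noise level, every policy based on marginals has regret $\tilde\Omega(N^{1/3}k^{2/3})$ on some prior where Thompson sampling has regret $\tilde O(k)$. The policy may have unlimited memory and compute (Theorem 1).
2. For $T$ up to a small power of $N$, no such policy improves the leading constant in the bound of Menet et al., even on priors where Thompson sampling has polylogarithmic regret (Theorem 2).
3. For noiseless evaluations, we give a damped marginal policy with a guarantee relative to any competitor that knows the kernel (Theorem 3). On separated priors it matches our lower bound up to logarithms (Corollary 1), whereas exact VBOS does not (Proposition 1).

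## 2 Preliminaries

Let $R\sim\mathcal N(\mu,K)$ be a reward vector on a domain $X$, with $K_{x,x}\le1$ and $|X|\le N$, where $N\ge4$. In round $t$, a policy selects $x^t$ and observes $R_{x^t}$ plus independent $\mathcal N(0,\sigma_n^2)$ noise. We allow $\sigma_n=0$. The posterior mean and standard deviation of $R_x$ given the history $\mathcal H^t$ before round $t$ are $\mu^t_x$ and $\sigma^t_x$. With $R^*:=\max_xR_x$, the regret is

$$\mathrm{Reg}_T:=\mathbb E\sum_{t=1}^T(R^*-R_{x^t}).$$

We write $\mathrm{Reg}_T^{\rm TS}$ for the regret of Thompson sampling and $\mathrm{Reg}_T^*$ for the infimum over all policies that know $(\mu,K)$. We set $\ell:=\ln(NT)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 Variational Bayesian Optimistic Sampling

Exact VBOS draws $x^t$ from a maximizer of

$$\mathcal V(\pi)=\sum_x\pi_x\big(\mu^t_x+\sigma^t_x\sqrt{-2\ln\pi_x}\big).$$

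Let $\gamma^T$ be the largest mutual information between $R$ and $T$ noisy evaluations. For $\sigma_n>0$, Theorem 1 of Menet et al. (2025b) states that exact VBOS satisfies

$$\mathrm{Reg}_T\le\sqrt{C_{\sigma_n}HT\gamma^T},\qquad C_{\sigma_n}:=4/\ln(1+\sigma_n^{-2}),\tag{1}$$

where $H\le\ln N$ is the average entropy of the policy. For inexact policies, their bound adds the expected cumulative suboptimality in $\mathcal V$.

### 2.2 Marginal Policies

**Definition 1.** A policy is *marginal* if it accesses the prior only through $\mu$, the diagonal of $K$, and the columns $K_{\cdot,x}$ of the points it has evaluated. It may also use $X$, $T$, $\sigma_n$, its observations and private randomness.

These quantities determine $\mu^t$ and $\sigma^t$ on all of $X$, as well as the marginal likelihood of the data. Hence every function of the past and present posterior marginals defines a marginal policy. Examples are GP-UCB, expected improvement and VBOS. So is ToSFiT with any fixed pre-trained model, learning rate and number of gradient steps. Thompson sampling is not marginal.

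### 2.3 Separated Priors

**Definition 2.** For $\eta\in(0,1]$, a prior is *$\eta$-separated* if $K_{x,x}\in\{0,1\}$ for all $x$, and every pair $x,y$ has either $R_x=R_y$ almost surely or $\mathrm{Var}(R_x-R_y)\ge\eta$.

For example, the kernel that returns the fraction of positions at which two length-$L$ sequences agree is $2/L$-separated for $L\ge2$.

## 3 Damped Threshold Sampling

F-LITE (Menet et al., 2025a) assigns each candidate its probability of exceeding a common threshold. Duplicates inflate the sum of these probabilities, and the marginals do not show by how much. We hedge against this by multiplying all the probabilities by a factor $\lambda\in(0,1]$.

**Algorithm 1 (damped threshold sampling).** In each round $t=1,\dots,T$:

1. Let $u_x(\kappa):=\mathbb P[R_x>\kappa\mid\mathcal H^t]$.
2. Find the smallest $\kappa^t\ge\max_x\mu_x^t+1/T$ with $\lambda\sum_xu_x(\kappa^t)\le1$.
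3. Give each $x$ probability $\lambda u_x(\kappa^t)$, add any remaining probability to a maximizer of $\mu^t$, and draw $x^t$.

The algorithm uses only the current marginals.

## 4 Theory

Can some marginal policy keep up with Thompson sampling on every prior? Our first result rules this out. All proofs are in Appendix A.

**Theorem 1.** *Let $\sigma_n\ge0$, let $1\le k<N$ be an integer, put $m:=N^{1/3}k^{2/3}$, and let $T\ge m$. For every marginal policy there is a $1$-separated prior on at most $N$ points with*

$$\mathrm{Reg}_T\ge c\,m/\sqrt\ell\qquad\text{and}\qquad\mathrm{Reg}_T^{\rm TS}\le C(1+\sigma_n^2)\,k\,\ell^7.$$

*This remains true if the policy may read $cm$ further columns of $K$, chosen adaptively and at no cost.*

Take $N=2^L$, $k=1$, $\sigma_n\le1$ and $T=\lceil2^{L/3}\rceil$. The regret is then $\Omega(2^{L/3}/\sqrt L)$ for the marginal policy and $O(L^7)$ for Thompson sampling. The last sentence of the theorem also covers exact Thompson sampling on a generated pool of at most $cm$ candidates.

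At shorter horizons, the same mechanism exhausts the bound (1).

**Theorem 2.** *Let $\delta\in(0,1)$, let $N$ be sufficiently large given $\delta$, and let $T\le N^{\delta^2/32}$, $\sigma_n>0$ and $s\in(0,1]$. For every marginal policy there is a centered prior on at most $N$ points, with $K_{x,x}=s^2$ and $\gamma^T=\frac T2\ln(1+s^2/\sigma_n^2)$, such that*

$$\mathrm{Reg}_T\ge(1-\delta)\,sT\sqrt{2\ln N}\qquad\text{and}\qquad\mathrm{Reg}_T^{\rm TS}\le C(s+\sigma_n^2/s)\,\ell^7.$$

For $s=1$, the lower bound equals $(1-\delta)\sqrt{C_{\sigma_n}T\gamma^T\ln N}$. Decreasing $s$ produces every smaller positive value of $\gamma^T$, and the lower bound remains at least $2(1-\delta)\sigma_n\sqrt{T\gamma^T\ln N}$. Independent rewards also make (1) tight, but they are hard for every policy. Here the loss comes from the restriction to marginals.

**For inexact VBOS**, both theorems hold however the policy is trained, so no further optimization of $\mathcal V$ closes the gap.

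**For exact VBOS**, the prior need not be tailored to the policy. The hard priors in each theorem differ only by a relabeling of $X$, so exact VBOS with $\sigma_n>0$ fails on all of them.

We next show that the cube root can be attained. Call an evaluation *informative* if its point has positive posterior variance.

**Theorem 3.** *Let $\sigma_n=0$ and consider any prior. Suppose that some policy, which may know $K$, has regret $r$ and makes $q$ informative evaluations in expectation. Then Algorithm 1 satisfies, for every $\lambda\in(0,1]$,*

$$\mathrm{Reg}_T\le r+C\Big(1+\ell^{5/2}\,\frac q\lambda+\ell\sqrt{\lambda N(1+r)}\Big).$$

The bound involves neither the rank of $K$ nor its information gain. On separated priors, $q$ is itself controlled by $r$.

**Corollary 1.** *Let $\sigma_n=0$. On every $\eta$-separated prior, Algorithm 1 with $\lambda=N^{-1/3}$ has*

$$\mathrm{Reg}_T\le C\eta^{-1}\ell^3N^{1/3}(1+\mathrm{Reg}_T^*).$$

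*If $1+\mathrm{Reg}^*_T\le k\le N$, the choice $\lambda=(k/N)^{1/3}$ gives $\mathrm{Reg}_T\le C\eta^{-1}\ell^3N^{1/3}k^{2/3}$. Moreover, for $T\ge N^{1/3}$,*

$$c\,\ell^{-8}N^{1/3}\ \le\ \inf_{\text{marginal policies}}\ \ \sup_{\substack{1\text{-separated priors}\\|X|\le N}}\ \frac{\mathrm{Reg}_T}{1+\mathrm{Reg}_T^{\rm TS}}\ \le\ C\ell^3N^{1/3}.$$

Exact VBOS misses this ratio by a power of $N$.

**Proposition 1.** *Let $\sigma_n=0$, let $N$ be sufficiently large, and let $T=\lfloor\sqrt N/2\rfloor$. There is a $1$-separated prior on at most $N$ points on which exact VBOS has regret at least $c\sqrt{N\ln N}$, while $\mathrm{Reg}_T^{\rm TS}\le C\sqrt{\ln N}$.*

### 4.1 Insights: The Origin of the Cube Root

The following informal calculation explains the exponent. Split the domain into $d$ independent blocks of size $N/d$, and let each candidate beat a known safe reward with probability $u$. In one *rich* block, the rewards are nearly uncorrelated but have low rank, so they are quick to learn. All other blocks are *flat*: they consist of duplicates.

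The flat blocks contain the optimum with probability at most $du$, so Thompson sampling can ignore them if $u\approx1/(dT)$. A marginal policy cannot tell the blocks apart without trying them. It either pays about $d$ to find the rich block, or forgoes about $T\cdot(N/d)\cdot u=N/d^2$ in reward. The two costs balance at $d=N^{1/3}$.

## 5 Related Work

Russo & Van Roy (2014) transferred confidence-bound analyses such as that of Srinivas et al. (2010) to Thompson sampling. O'Donoghue & Lattimore (2021) and Menet et al. (2025b) obtained corresponding guarantees for VBOS. These works compare upper bounds, whereas we compare actual regrets on the same prior.

That correlations affect the probability of being best is well known. Menet et al. (2025a) discuss the resulting bias of their estimators, and duplicated alternatives appear already in Debreu's (1960) objection to Luce's choice model. Osband & Van Roy (2017) argue that common optimistic methods lose efficiency to posterior sampling, and Phan et al. (2019) show that small inference errors can cause linear regret. Those arguments concern particular algorithms or approximations. In contrast, Theorem 1 covers every use of the marginals. We know of no earlier separation for this class, nor of a bound like Theorem 3.

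Ma & Scarlett (2026) prove general $\tilde\Omega(\sqrt{T\gamma^T})$ lower bounds for kernel bandits, and Lattimore & Szepesvári (2017) show that optimism and Thompson sampling can both be far from asymptotically optimal. Since these obstructions also affect Thompson sampling, they do not separate it from its surrogates. Wycoff (2026) separates it from UCB and expected improvement by the complexity of acquisition maximization. Our separation holds with unlimited compute.

Finally, we borrow several tools. The access model of Definition 1 is that of pivoted Cholesky factorization (Harbrecht et al., 2012). Integrating a gap-dependent bound over the prior, as in Lemma 2, follows Lai (1987) and Atsidakou et al. (2023). Integration by parts for Gibbs weights and Ornstein–Uhlenbeck perturbation are standard in the study of Gaussian maxima (Chatterjee, 2014).

## 6 Conclusion

No objective built from posterior marginals reproduces the regret of Thompson sampling on all priors. The gap can be a factor $\tilde\Omega(N^{1/3})$. For noiseless evaluations and $1$-separated priors, this factor is sharp up to logarithms, and a damped threshold rule attains it.

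### 6.1 Limitations and Future Work

Our upper bounds require noiseless evaluations, as in the experiments of Menet et al. (2025b), and Corollary 1 also requires separation. We do not know whether the worst-case exponent remains $1/3$ without these assumptions. Algorithm 1 sums over $X$, and we make no claim that it can be run efficiently on sequence spaces.

The lower bounds are worst-case statements and do not contradict the empirical results for ToSFiT. The hard kernels have rank polynomial in $N$. A pre-trained model that already knows the rich blocks, and retains this knowledge, has information that Definition 1 excludes.

## References

- A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, S. Sanghavi (2023). Finite-time logarithmic Bayes regret upper bounds. arXiv:2306.09136.
- S. Chatterjee (2014). *Superconcentration and Related Topics*. Springer.
- G. Debreu (1960). Review of R. D. Luce, *Individual Choice Behavior*. *American Economic Review*.
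- H. Harbrecht, M. Peters, R. Schneider (2012). On the low-rank approximation by the pivoted Cholesky decomposition. *Applied Numerical Mathematics*.
- T. L. Lai (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*.
- T. Lattimore, C. Szepesvári (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- C. Ma, J. Scarlett (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- N. Menet, J. Hübotter, P. Kassraie, A. Krause (2025a). LITE: Efficiently estimating Gaussian probability of maximality. arXiv:2501.13535.
- N. Menet, A. Terzić, M. Hersche, A. Krause, A. Rahimi (2025b). Thompson sampling via fine-tuning of LLMs. arXiv:2510.13328.
- B. O'Donoghue, T. Lattimore (2021). Variational Bayesian optimistic sampling. arXiv:2110.15688.
- I. Osband, B. Van Roy (2017). Why is posterior sampling better than optimism for reinforcement learning? *ICML*.
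- M. Phan, Y. Abbasi-Yadkori, J. Domke (2019). Thompson sampling and approximate inference. *NeurIPS*.
- D. Russo, B. Van Roy (2014). Learning to optimize via posterior sampling. *Mathematics of Operations Research*.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
- W. R. Thompson (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*.
- N. Wycoff (2026). Acquisition for spherical-linear Bayesian optimization on the cube. arXiv:2610.32628.

## Appendix A Proofs

### A.1 Proof Sketches

**Theorems 1 and 2.** We hide rich blocks among flat ones. A marginal policy can only search the blocks blindly (Lemma 1). Thompson sampling pays only for the rank of the region that is likely to contain the optimum (Lemma 2).

**Theorem 3.** We run the competitor on a slightly perturbed copy of $R$ and ask how much its transcript says about each candidate that Algorithm 1 considers. Candidates about which it says much can be evaluated only $\tilde O(q)$ times. The others keep their chance of a surprisingly high reward even given the transcript (Lemma 3). Such surprises beat the competitor's best find, so its regret limits their total.

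### A.2 Formal Proofs

**Conventions.** Put $\beta:=\sqrt{8\ell}>3$ and $\nu:=Ne^{-\beta^2/2}\le(NT)^{-3}$, so that $T\beta\nu\le1$. Let $Z$ be standard normal, with density $\varphi$ and upper tail $\bar\Phi$. For $z>0$,

$$\bar\Phi(z)\le\tfrac12e^{-z^2/2},\qquad z\bar\Phi(z)\le\varphi(z)\le(z+1/z)\bar\Phi(z),\qquad\mathbb E(Z-z)_+\le\min\{\varphi(z),\bar\Phi(z)/z\}.\tag{2}$$

We also use two standard facts about centered Gaussian vectors in $\mathbb R^n$ with variances at most one. The maximum has mean at most $\sqrt{2\ln n}$ and falls more than $v$ below its mean with probability at most $e^{-v^2/2}$. The expected maximum does not decrease when the variances of all pairwise differences increase (Sudakov–Fernique).

**Block priors.** Let $d_0:=\lceil16\ell^3\rceil$. For $M\le N$ there are unit vectors $e_1,\dots,e_M\in\mathbb R^{d_0}$ with $|\langle e_j,e_{j'}\rangle|\le1/(2\ell)$ for $j\ne j'$. Indeed, for normalized random sign vectors, Hoeffding's inequality shows that each pair fails with probability at most $2e^{-2\ell}\le2/N^2$.

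Given $J\subseteq[d]$ with $|J|=k$, define rewards on $[d]\times[M]$ by

$$R_{i,j}=\langle\theta_i,e_j\rangle\ \text{ for }i\in J\ \text{(rich blocks)},\qquad R_{i,j}=Z_i\ \text{ for }i\notin J\ \text{(flat blocks)}.$$

Here all $\theta_i\sim\mathcal N(0,I_{d_0})$ and $Z_i\sim\mathcal N(0,1)$ are independent. We may add one *safe point* with deterministic reward $z>0$. The prior is $1$-separated, and the rich blocks and the safe point together have rank at most $kd_0$.

We prove the lower bounds for uniformly random $J$, which implies them for some fixed $J$.

**Proof of Theorem 1.** Note that $k\le m\le N$. Take

$$d:=\min\{\lfloor m\rfloor,N-1\},\qquad M:=\lfloor(N-1)/d\rfloor,\qquad u:=\frac k{8mT},$$

and a safe reward $z$ with $\bar\Phi(z)=u$. Then $k\le d$, $m/2\le d\le m$ and $N/(4m)\le M\le2N/m$. Since $1/(8NT)\le u\le1/8$, we have $1\le z\le\sqrt{5\ell}$. Because $Nk^2=m^3$, the number $b:=kMu$ satisfies

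$$\frac m{32T}\le b\le\frac14,\qquad du\le\frac k{8T}\le4b.\tag{3}$$

*Thompson sampling.* Some flat block exceeds $z$ with probability at most $du\le k/(8T)$. Lemma 2, applied to the rich blocks and the safe point, gives the stated upper bound.

*The value of the rich blocks.* Let $w:=z+1/z$, and let $V$ count the points in rich blocks whose reward exceeds $w$. By (2), $cb\le\mathbb EV\le b$.

Two such rewards have correlation at most $1/(2\ell)$ in absolute value. Their joint density at $(v,v')$ is therefore at most $C\exp(-(v^2+v'^2)/(2+1/\ell))$. So both exceed $w$ with probability at most

$$C\,\bar\Phi\big(w/\sqrt{1+1/(2\ell)}\big)^2\le C\,\bar\Phi(w)^2,$$

where we used (2) and $w^2\le20\ell$. Hence $\mathbb EV^2\le\mathbb EV+C(\mathbb EV)^2\le C\,\mathbb EV$, and $\mathbb P[V>0]\ge(\mathbb EV)^2/\mathbb EV^2\ge cb$. Since $R^*\ge z$ always, there is an absolute constant $c_0>0$ with

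$$\mathbb ER^*\ge z+c_0b/z.\tag{4}$$

*The marginal policy.* Let $Q$ be the number of blocks it opens, in the sense of Lemma 1. By (2), the quantities in that lemma satisfy $g_{\rm rich}\le Mu/z$ and $g_{\rm flat}\le u/z$. Lemma 1(a) and (3) give

$$\mathbb ER_{x^t}\le z+\frac{\mathbb EQ}d\cdot\frac{4b+du}z\le z+\frac{8b\,\mathbb EQ}{dz}.$$

If $\mathbb EQ\le c_0d/16$, then (3) and (4) yield $\mathrm{Reg}_T\ge c_0Tb/(2z)\ge cm/\sqrt\ell$.

Otherwise $\mathbb EQ\ge c_0m/32$. If at most $c_0m/64$ columns are read for free, evaluations open at least $c_0m/64$ blocks in expectation. Lemma 1(b) then gives $\mathrm{Reg}_T\ge c_0m/64$. ∎

**Proof of Theorem 2.** Put $\alpha:=\delta^2/32$. Use the block prior with $k=1$, $d:=\lfloor N^{2\alpha}\rfloor$, $M:=\lfloor N/d\rfloor$ and no safe point, and multiply its rewards by $s$.

Each evaluation gives at most $\frac12\ln(1+s^2/\sigma_n^2)$ information, and evaluations in $T\le d$ different blocks attain this. The formula for $\gamma^T$ follows.

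Dividing rewards and noise by $s$ reduces both regret claims to the case $s=1$ with noise level $\sigma_n/s$. Let $W$ be the maximum of the rich block and $a:=\sqrt{2\ln N}$. The $o(1)$ terms below are uniform in $T$, the noise level and the policy. Comparison with $M$ independent normals of variance $1-1/(2\ell)$ gives

$$\mathbb EW\ge(\sqrt{1-2\alpha}-o(1))\,a.$$

Apply Lemma 1(a) with $z:=\sqrt\alpha\,a$. Here $Q\le T\le N^\alpha$, $g_{\rm flat}\le N^{-\alpha}$ and $g_{\rm rich}\le a$, so

$$\mathbb ER_{x^t}\le\sqrt\alpha\,a+4Ta/d+1=(\sqrt\alpha+o(1))\,a.$$

The lower bound follows because $\sqrt{1-2\alpha}-\sqrt\alpha\ge1-\delta/4$.

For large $N$ we have $\mathbb EW\ge0.9a$. A flat block therefore beats $W$ with probability at most

$$\mathbb P[W\le a/2]+d\,\bar\Phi(a/2)\le N^{-0.16}+N^{2\alpha-1/4}\le1/T.$$

Lemma 2, applied to the rich block, bounds the regret of Thompson sampling. ∎

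**Proof of Theorem 3.** Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history $\mathcal H^t$ of Algorithm 1. We omit the index $t$ on $\kappa$, on $\sigma_x$ and on $u_x:=u_x(\kappa)$.

*Step 1: a perturbed run of the competitor.* Write $R=\mu+K^{1/2}g$ with $g$ standard Gaussian. Put $\tau:=1/(2\beta T)$ and

$$\tilde g:=\sqrt{1-\tau^2}\,g+\tau g',\qquad\tilde R:=\mu+K^{1/2}\tilde g,$$

where $g'$ is an independent copy of $g$. Then $\tilde R$ has the same law as $R$.

Run the competitor on $\tilde R$ with independent randomness. Let $G$ be its transcript, let $\hat x$ be the best point it evaluates, and put $W:=\tilde R_{\hat x}-1/T$. Both $\hat x$ and $W$ are functions of $G$, and $\mathbb E[\tilde R^*-\tilde R_{\hat x}]\le r/T$.

Each $R_x-\tilde R_x$ is centered, with standard deviation at most $2\tau$. So $\|R-\tilde R\|_\infty$ has mean at most $1/T$ and exceeds $1/T$ with probability at most $\nu$. It follows that

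$$\mathbb E[R^*-R_{\hat x}]\le\frac{r+2}T,\qquad\mathbb E(R^*-W)_+\le\frac{r+2}T,\qquad\mathbb P[W>R_{\hat x}]\le\nu.\tag{5}$$

Given $G$, the vector $\tilde g$ is Gaussian with covariance $I-P$. Here $P$ is an orthogonal projection whose rank is the number of the competitor's informative evaluations. We can also write $g=\sqrt{1-\tau^2}\,\tilde g+\tau g''$, with $g''$ standard Gaussian and independent of $(\tilde g,G)$. Hence, given $G$, the vector $g$ is Gaussian with covariance

$$\Sigma:=I-(1-\tau^2)P,$$

and $R_{\hat x}$ has variance at most $\tau^2$.

*Step 2: a budget for shared information.* For $\sigma_x>0$, the variable $\xi_x:=(R_x-\mu^t_x)/\sigma_x$ is standard normal under $\mathbb P_t$. Algorithm 1 selects points using only its own observations and independent randomness. Given $(\mathcal H^t,G)$, the variable $\xi_x$ is therefore still Gaussian, say $\mathcal N(a_x,1-\rho_x^2)$. Since $\tau^2I\preceq\Sigma\preceq I$, we have $0\le\rho_x^2<1$. Set $\rho_x:=0$ if $\sigma_x=0$, and define

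$$\iota_x:=\mathbb E_t\rho_x^2,\qquad I_t:=\sum_xu_x\iota_x.$$

In the informative rounds of Algorithm 1, $\xi_{x^t}=\langle v_t,g\rangle$ for orthonormal vectors $v_t$, obtained by Gram–Schmidt from the evaluated rows of $K^{1/2}$. Collect these vectors as the columns of a matrix $U$. The numbers $1-\rho_{x^t}^2$ are the successive Schur complements of $U^\top\Sigma U$, so their product is its determinant.

All eigenvalues of this matrix lie in $[\tau^2,1]$, and at most $\operatorname{rank}P$ of them differ from one. Consequently, on every path,

$$\sum_t\rho_{x^t}^2\le-\sum_t\ln(1-\rho_{x^t}^2)\le2\operatorname{rank}(P)\ln(1/\tau).$$

Given $\mathcal H^t$, the point $x^t$ is independent of $(R,G)$ and equals $x$ with probability at least $\lambda u_x$. Taking expectations gives

$$\mathbb E\sum_tI_t\le C\ell q/\lambda.\tag{6}$$

*Step 3: the competitor rarely exceeds the threshold.* For $\sigma_x>0$ put $z_x:=(\kappa-\mu^t_x)/\sigma_x>0$, so that $u_x=\bar\Phi(z_x)$. Call $x$ *active* if $\sigma_x>0$ and $z_x\le\beta$. The values $u_x$ of inactive points sum to at most $\nu$.

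An active point has $\sigma_x\ge1/(\beta T)=2\tau$. If it equals $\hat x$, then $1-\rho_x^2\le\tau^2/\sigma_x^2\le1/4$, so the event $A_x:=\{\max(a_x^2,\rho_x^2)>\beta^{-2}\}$ occurs. By Lemma 3(b),

$$p_t:=\mathbb P_t[R_{\hat x}>\kappa]\le\nu+\sum_{x\text{ active}}\mathbb P_t[A_x,\ \xi_x>z_x]\le\nu+C\beta^2I_t.\tag{7}$$

Moreover, $\mathbb E_t(R^*-\kappa-\beta)_+\le N\varphi(\beta)\le\nu$. Hence

$$\mathbb E_tR_{\hat x}-\kappa\le\beta p_t+\nu.\tag{8}$$

*Step 4: the cost of exploration.* By continuity in $\kappa$, Algorithm 1 has probability left over only when $\kappa=\max_x\mu^t_x+1/T$. Using $z\bar\Phi(z)\le\varphi(z)$ for inactive points, we obtain

$$\kappa-\mathbb E_tR_{x^t}\le\frac1T+\nu+\beta S_t,\qquad S_t:=\sum_{x\text{ active}}\lambda u_x\sigma_x\le1.\tag{9}$$

Let $w_t:=\mathbb P_t[W>\kappa]$. By (5), $\mathbb Ew_t\le\mathbb Ep_t+\nu$. If $w_t\le1/2$, let $Y_t$ be the set of active points with $\iota_x\le1/(8\beta^2)$. Otherwise let $Y_t$ be empty. In both cases,

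$$S_t\le2w_t+8\beta^2I_t+\sum_{x\in Y_t}\lambda u_x\sigma_x.\tag{10}$$

Let $B_t\le\kappa$ be the best reward that Algorithm 1 has seen before round $t$, with $B_1=-\infty$. For $x\in Y_t$, Lemma 3(a) gives $\mathbb P_t[A_x^c,\ W\le\kappa]\ge1/4$. This event is determined by $(\mathcal H^t,G)$, so Lemma 3(c) yields

$$\mathbb E_t\big(R_x-\max(B_t,W)\big)_+\ge c\,\sigma_xu_x/\beta^2.$$

These improvements telescope along the evaluated points:

$$\sum_t\big(R_{x^t}-\max(B_t,W)\big)_+=(B_{T+1}-W)_+\le(R^*-W)_+.$$

With (5), this gives $\mathbb E\sum_t\sum_{x\in Y_t}\lambda u_x^2\sigma_x\le C\beta^2(r+2)/T$. We also have $\sum_t\sum_x\lambda\sigma_x\le\lambda NT$. By Cauchy–Schwarz,

$$\mathbb E\sum_t\sum_{x\in Y_t}\lambda u_x\sigma_x\le C\beta\sqrt{\lambda N(r+2)}.\tag{11}$$

*Step 5: summation.* Decompose

$$R^*-R_{x^t}=(R^*-R_{\hat x})+(R_{\hat x}-\kappa)+(\kappa-R_{x^t}).$$

Combining (5) and (7)–(11), and using $T\beta\nu\le1$, we get

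$$\mathrm{Reg}_T\le r+C+C\beta^3\,\mathbb E\sum_tI_t+C\beta^2\sqrt{\lambda N(r+2)}.$$

Inserting (6) and $\beta^2=8\ell$ completes the proof. ∎

**Proof of Corollary 1.** By Lemma 4, a policy with regret $r$ has $q\le C\eta^{-1}\sqrt\ell\,(1+r)$. Letting $r\downarrow\mathrm{Reg}^*_T$ in Theorem 3 gives

$$\mathrm{Reg}_T\le C\eta^{-1}\ell^3\Big(\frac{1+\mathrm{Reg}_T^*}\lambda+\sqrt{\lambda N(1+\mathrm{Reg}_T^*)}\Big).$$

The two choices of $\lambda$ give the first two claims. The upper bound on the ratio follows from $\mathrm{Reg}^*_T\le\mathrm{Reg}^{\rm TS}_T$. The lower bound is Theorem 1 with $k=1$. ∎

**Proof of Proposition 1.** The derivative of $p\sqrt{-2\ln p}$ is the strictly decreasing function

$$\psi(p):=\sqrt{-2\ln p}-1/\sqrt{-2\ln p}.$$

Use the block prior with $k=0$, $d:=\lfloor\sqrt N\rfloor$, $M:=\lfloor(N-1)/d\rfloor$ and safe reward $z:=\psi(4/N)$. For large $N$ we have $z\ge\sqrt{\ln N}$.

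Since $z^2\ge2\ln(N/4)-2$, some block exceeds $z$ with probability $\varepsilon\le4ed/N$. Thus $\varepsilon T\le2e$. Lemma 2, with $S$ consisting of the safe point, gives $\mathrm{Reg}_T^{\rm TS}\le C\sqrt{\ln N}$.

Because $T\le d/2$, at least $N/4$ points lie in unopened blocks in every round. Suppose that all known rewards are at most $z$ and that $\pi$ puts mass on a known point. Then some unopened point has $\pi_x<4/N$, so $\psi(\pi_x)>z$, with $\psi(0)=\infty$. Moving a little mass to that point increases $\mathcal V$.

Hence, with probability at least $1-\varepsilon\ge1/2$, VBOS opens a new block in every round. By Lemma 1(b), its regret is at least $zT/2$. ∎

**Lemma 1 (blind search).** *Run a marginal policy, possibly with free columns, on a block prior with uniformly random $J$. A block is opened when one of its columns is first revealed. Let $Q$ count the opened blocks. Let $z>0$, equal to the safe reward if there is a safe point. Let $g_{\rm rich}$ and $g_{\rm flat}$ be the values of $\mathbb E(\max_jR_{i,j}-z)_+$ for the two types of block.*

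*(a) For all $t\le T$, $\ \mathbb ER_{x^t}\le z+\mathbb E[Q]\,(4k\,g_{\rm rich}/d+g_{\rm flat})$.*

*(b) If there is a safe point, $\mathrm{Reg}_T$ is at least $z$ times the expected number of blocks opened by an evaluation.*

**Proof.** The prior mean and the diagonal of $K$ do not depend on $J$, and each column depends only on the type of its own block. All that the policy knows is therefore a function of the types and rewards of the opened blocks, the noise, and its own randomness. Given these, the remaining rich blocks are uniformly placed among the unopened ones, and each unopened block has the prior law of its type.

(a) While at most $d/2$ blocks are open, each newly opened block is rich with conditional probability at most $2k/d$. So the expected number of opened rich blocks is at most

$$\frac{2k}d\,\mathbb EQ+k\,\mathbb P[Q>d/2]\le\frac{4k}d\,\mathbb EQ.$$

Now take expectations in $R_{x^t}\le z+\sum_{i\text{ opened}}(\max_jR_{i,j}-z)_+$.

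(b) An evaluation that opens a block has conditional mean reward zero, while $R^*\ge z$. All other rounds have nonnegative regret. ∎

**Lemma 2 (Thompson sampling localizes).** *Let the prior be $1$-separated. Suppose that $S\subseteq X$ satisfies $\operatorname{rank}K_{S,S}\le D$ and $\mathbb P[\max_{x\in S}R_x<R^*]\le\varepsilon$. Then*

$$\mathrm{Reg}_T^{\rm TS}\le1+4\beta\varepsilon T+C(1+\sigma_n^2)D\ell^{7/2}.$$

**Proof.** Merge points whose rewards are almost surely equal. We may assume that at least two points remain. The maximizer $x^*$ is then almost surely unique. Let $\Gamma$ be the gap between the two largest rewards.

*The gap is rarely small.* For $h>0$, let $w_x\propto e^{R_x/h}$ be weights that sum to one. Gaussian integration by parts gives

$$\sqrt{2\ln N}\ge\mathbb E\sum_xw_x(R_x-\mu_x)=\frac1{2h}\mathbb E\sum_{x,y}w_xw_y\mathrm{Var}(R_x-R_y)\ge\frac{\mathbb E[1-\max_xw_x]}{2h}.$$

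If $\Gamma\le h$, then $1-\max_xw_x\ge1/(1+e)\ge1/4$. Hence $\mathbb P[\Gamma\le h]\le4\beta h$. Integrating this bound gives $\mathbb E\min(T,1/\Gamma)\le1+4\beta\ln T$.

*One round.* Let $R'$ be the posterior sample in round $t$, whose maximizer is $x^t$. Put

$$\Delta:=R_{x^*}-R_{x^t}\ge0,\qquad\Delta':=R'_{x^t}-R'_{x^*}\ge0,\qquad s_t:=\sigma^t_{x^t}.$$

Since $R$ and $R'$ are exchangeable given $\mathcal H^t$,

$$\mathbb E\Delta=\tfrac12\mathbb E[\Delta+\Delta']\le\mathbb E\big[(\Delta+\Delta')\mathbf 1\{s_t\ge\sigma^t_{x^*}\}\big].$$

Note that $\Delta+\Delta'=(R-R')_{x^*}-(R-R')_{x^t}$. Except with probability $Ne^{-\beta^2}$, we have $|R_x-R'_x|\le2\beta\sigma^t_x$ for all $x$. By Cauchy–Schwarz, the exceptional event contributes at most $2\sqrt{2N\cdot Ne^{-\beta^2}}\le1/T$.

Outside this event, a nonzero integrand requires $x^t\ne x^*$, and then $\Gamma\le\Delta+\Delta'\le4\beta s_t$. Therefore

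$$\mathrm{Reg}_T^{\rm TS}\le1+4\beta\,\mathbb E\sum_ts_t\mathbf 1\{\Gamma\le4\beta s_t\}.\tag{12}$$

*Summation.* Each $x^t$ has the law of $x^*$, so rounds with $x^t\notin S$ contribute at most $4\beta\varepsilon T$. If $D=0$, the other rounds contribute nothing.

Let $D\ge1$. Posterior variances only grow if we discard the observations outside $S$ and raise the noise variance to $1+\sigma_n^2$. For rounds with $x^t\in S$, let $v_t\in[s_t^2,1]$ be the resulting variances, and let $K'$ be the kernel matrix of these evaluations. It has rank at most $D$ and trace at most $T$, so

$$\sum_{t:x^t\in S}\frac{s_t^2}{2(1+\sigma_n^2)}\le\sum_{t:x^t\in S}\ln\Big(1+\frac{v_t}{1+\sigma_n^2}\Big)=\ln\det\Big(I+\frac{K'}{1+\sigma_n^2}\Big)\le D\ln(1+T).$$

Finally,

$$s_t\mathbf 1\{\Gamma\le4\beta s_t\}\le\mathbf 1\{\Gamma\le1/T\}+4\beta s_t^2\min(T,1/\Gamma).$$

The rounds in $S$ thus contribute at most $16\beta^2+32\beta^2(1+\sigma_n^2)D\ln(1+T)(1+4\beta\ln T)$ to (12). This is at most $C(1+\sigma_n^2)D\ell^{7/2}$. ∎

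**Lemma 3 (weak information preserves tails).** *Let $\xi\sim\mathcal N(0,1)$ have conditional law $\mathcal N(a,1-\rho^2)$ given $G$, where $a$ and $\rho^2\in[0,1)$ are functions of $G$. Put $\iota:=\mathbb E\rho^2$ and $A:=\{\max(a^2,\rho^2)>\beta^{-2}\}$. Then, for $0\le z\le\beta$:*

*(a) $\mathbb P[A]\le2\beta^2\iota$;*

*(b) $\mathbb P[A,\ \xi>z]\le C\beta^2\iota\,\bar\Phi(z)$;*

*(c) on $A^c$, $\ \mathbb E[(\xi-z)_+\mid G]\ge c\,\bar\Phi(z)/\beta^2$.*

**Proof.** The laws of total expectation and variance give $\mathbb Ea=0$ and $\mathbb Ea^2=\iota$. Part (a) is then Markov's inequality.

Let $\Lambda_v$ be the conditional density of $\xi$ at $v$, divided by $\varphi(v)$. On $A^c$ we have $1/(1-\rho^2)\le1+2\rho^2$, and hence

$$\ln\Lambda_v\ge va-a^2/2-\rho^2(v-a)^2.\tag{13}$$

(b) By Cauchy–Schwarz and (a), $|\mathbb E[a\mathbf 1_{A^c}]|=|\mathbb E[a\mathbf 1_A]|\le\sqrt2\,\beta\iota$. Bayes' rule, the inequality $\Lambda_v\ge1+\ln\Lambda_v$ and (13) give

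$$\mathbb P[A\mid\xi=v]=1-\mathbb E[\Lambda_v\mathbf 1_{A^c}]\le\mathbb P[A]+\sqrt2\,|v|\beta\iota+\iota/2+(|v|+1)^2\iota\le C(\beta^2+v^2)\iota.$$

Integrate over $v>z$, using $\mathbb E[\xi^2\mathbf 1\{\xi>z\}]=z\varphi(z)+\bar\Phi(z)\le(z^2+2)\bar\Phi(z)$.

(c) For $v\in[z+1/\beta,z+2/\beta]\subseteq[0,2\beta]$, inequality (13) gives $\ln\Lambda_v\ge-12$ on $A^c$. The conditional expectation is therefore at least

$$e^{-12}\beta^{-2}\varphi(z+2/\beta)\ge c\,\beta^{-2}e^{-z^2/2}\ge c\,\bar\Phi(z)/\beta^2.\qquad∎$$

**Lemma 4 (small regret implies few evaluations).** *Let $\sigma_n=0$ and let the prior be $\eta$-separated. A policy with regret $r$ makes at most $2+2\beta r/\eta$ informative evaluations in expectation.*

**Proof.** Merge almost surely equal rewards. Informative evaluations then occur at distinct points of unit variance. Put $h:=\eta/(2\beta)$. In expectation, at most $r/h$ evaluations have $R^*-R_x\ge h$. It remains to count the unit-variance points with $R^*-R_x<h$.

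For a unit-variance point $x$, separation gives $1-K_{x,y}\ge\eta/2$ for all $y\ne x$. So if $R^*-R_x<h$, then $x$ is the unique maximizer of $R+K_{\cdot,x}/\beta$. The law of this shifted vector has density $\exp((R_x-\mu_x)/\beta-1/(2\beta^2))$ with respect to the law of $R$. Summing over $x$ and applying Jensen's inequality,

$$\sum_{x:K_{x,x}=1}\mathbb P[R^*-R_x<h]\le\mathbb E\,e^{\max_x(R_x-\mu_x)/\beta}\le\big(Ne^{\beta^2/2}\big)^{1/\beta^2}\le e^{5/8}<2.\qquad∎$$
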